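# Conditional Correlation Screening for Varying Coefficient Models With Heavy-Tailed Ultrahigh Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li and Wu introduced conditional correlation screening (CC-SIS) for varying coefficient models and proved its ranking consistency and sure screening property for sub-Gaussian data. We show that the same statistic, without truncation or other modification, requires only that the squared predictors be uniformly integrable. If the squared response is also uniformly integrable, ranking consistency holds in sparse models for $p=o(e^{an})$. If the signal strength $\delta$ tends to zero and the response has $q>2$ moments, CC-SIS keeps the active predictors and discards those of small utility whenever $\log p=O(n\delta^{q/(q-2)})$. No procedure has this guarantee in a larger range. For a sub-Gaussian response and predictors with any moment above the second, the range is $\log p=o(n\delta)$, whose order is optimal even for Gaussian data. With $\delta\asymp n^{-\kappa}$, this raises the earlier limit $n^{\gamma-\kappa}$, $\gamma<1/3$, to $n^{1-\kappa}$.

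**Key Words:** Feature screening, heavy tails, ranking consistency, self-normalization, sure screening property, varying coefficient models.

## 1. Introduction

Varying coefficient models let the effect of each predictor change with an exposure variable $u$, such as age. When the number $p$ of predictors far exceeds the sample size $n$, a screening step usually precedes estimation. The theory of this step typically asks that every predictor have light tails, which is hard to defend when there are thousands of them.

Fan and Lv (2008) introduced screening by marginal correlation. Liu, Li and Wu (2013, 2014), henceforth LLW, adapted it to varying coefficient models. Their procedure, CC-SIS, ranks predictors by a kernel estimate $\widehat\rho_j^*$ of the mean squared conditional correlation $\rho_{j0}^*$. We quote their results from the 2013 report. For sub-Gaussian data they obtained ranking consistency when $p=o(e^{an})$. For a bandwidth of order $n^{-\gamma}$, with $0\le\kappa<\gamma<1/3$, their proof of sure screening gives

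$$P\Big(\max_j|\widehat\rho_j^*-\rho_{j0}^*|>cn^{-\kappa}\Big)\le O\{np\exp(-n^{\gamma-\kappa}/\xi)\}. \tag{1.1}$$

The same bound, with $p$ replaced by the number of active predictors, controls the probability of missing one of them.

Fan, Ma and Dai (2014) estimated a comparable utility with $L_n$ spline functions. In terms of the signal strength $\delta$, their Theorems 1 and 2 allow $\log p=o(n\delta^2L_n^{-5})$ and require sub-Gaussian predictors. Song, Yi and Zou (2014) studied a related spline method. Chang, Tang and Wu (2016) used a self-studentized local empirical likelihood, with a supremum-norm signal and tails of exponential type. Heavy tails have mostly been handled by changing the utility, as in the rank screening of Li, Peng, Zhang and Zhu (2012) and the conditional quantile correlation of Xia, Li and Fu (2019).

This paper shows that CC-SIS needs no such change, and determines the dimension it can handle. The usual route through uniform consistency of $\widehat\rho_j^*$ is not available, because uniform consistency fails under polynomial moments (Theorem 4). We instead treat the two directions of error separately. Overestimation must be controlled for all $p$ predictors, and it is limited by the denominator of the correlation. Underestimation matters only for the active predictors, and it is limited because an outlier affects only nearby kernel windows.

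Several tools are borrowed. That self-normalization yields exponential bounds without exponential moments is a classical theme; see Shao (1997). Lemma 1 uses the method of mixtures of de la Peña, Klass and Lai (2004). Pairing a sub-Gaussian factor with one having just over two moments is familiar from the multiplier inequalities of Mendelson (2016). Lemma 2 uses the splitting argument of Janson (2004), and the bound on the model size follows Fan and Song (2010). The information bounds use Fano's method. Zhu (2026) gives a lower bound for screening lists in a different, continuous-time model.

Section 2 states the ranking consistency and sure screening theorems. Section 3 compares rates, strengthens (1.1), and gives matching lower bounds. Section 4 is a summary, and all proofs are in the appendices.

## 2. Feature Screening Without Exponential Tails

Let $(u_i,\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(u,\mathbf x,y)$, where $u\in[0,1]$, $\mathbf x=(x_1,\dots,x_p)^T$, and

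$$y=\beta_0(u)+\mathbf x^T\boldsymbol\beta(u)+\varepsilon,\qquad E(\varepsilon\mid\mathbf x,u)=0. \tag{2.1}$$

The distribution may change with $n$. Model (2.1) is used only to define the active set $\mathcal M_*=\{j:\beta_j\not\equiv0\}$, of size $s_n\ge1$. Put $\rho_j(u)=\mathrm{corr}(x_j,y\mid u)$ and $\rho_{j0}^*=E\rho_j^2(u)$.

For a kernel $K$ and a nonrandom bandwidth $h$, define

$$w_{ki}=\frac{K\{(u_i-u_k)/h\}}{\sum_{l=1}^nK\{(u_l-u_k)/h\}},\qquad \widehat E_kg=\sum_{i=1}^nw_{ki}\,g(\mathbf x_i,y_i).$$

Let $\widehat\rho_j(u_k)$ be the correlation of $x_j$ and $y$ under $\widehat E_k$, taken as zero if a variance vanishes. The CC-SIS statistic and its submodel at a cutoff $\delta_n\in(0,1]$ are

$$\widehat\rho_j^*=\frac1n\sum_{k=1}^n\widehat\rho_j^{\,2}(u_k),\qquad \widehat{\mathcal M}=\{j:\widehat\rho_j^*\ge\delta_n\}.$$

To measure smoothness, write $\mathrm{osc}\,g(u)=\sup\{|g(u')-g(u)|:u'\in[0,1],\ |u'-u|\le h\}$. Let $\omega_j(u)$ be the largest oscillation among the conditional means and conditional standard deviations of $x_j$ and $y$. Set

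$$b_j^2=E\big[\{\mathrm{osc}\,\rho_j(u)+\omega_j^2(u)\}^2\big],\qquad \ell_j=\rho_{j0}^*/\|\rho_j\|_\infty^2\quad(\text{when }\rho_{j0}^*>0).$$

Thus $b_j$ measures smoothing bias, and $\ell_j\in[\rho_{j0}^*,1]$ is the effective width of the signal.

The following conditions hold for all $n$, $j$ and $u$, with a fixed constant $M\ge2$.

**(C1)** The density $f$ of $u$ satisfies $f\le M$.

**(C2)** $0\le K\le M$, $K=0$ outside $[-1,1]$, and $K\ge1/M$ on $[-1/M,1/M]$.

**(C3)** There is a fixed function $\phi$, with $\phi(B)\to0$ as $B\to\infty$, such that every $X\in\{y,x_1,\dots,x_p\}$ satisfies

$$\mathrm{var}(X\mid u)\ge1/M,\qquad E(X^2\mid u)\le M,\qquad E\{X^2I(|X|>B)\mid u\}\le\phi(B).$$

**(C4)** $\max_j b_j^2/(\delta_n+\rho_{j0}^*)\to0$.

Condition (C1) drops the two derivatives of $f$ assumed by LLW. Condition (C3) replaces their exponential moments by uniform integrability of squares. Condition (C4) permits jumps. By Lemma 5, it follows from their smoothness assumptions, read uniformly in $j$ and $n$, whenever $h^2=o(\delta_n)$. Only (C2) is narrower than its counterpart in their report: it covers the uniform, Epanechnikov and biweight kernels, but not the Gaussian kernel.

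We call $X$ *sub-Gaussian* if $E\{\exp(X^2/M)\mid u\}\le M$ for all $u$.

**Theorem 1.** *(Ranking Consistency Property) Assume (C1)–(C3), $h\to0$, $nh\to\infty$, $\max_jb_j\to0$, and*

$$\liminf_{n\to\infty}\Big\{\min_{j\in\mathcal M_*}\rho_{j0}^*-\max_{j\notin\mathcal M_*}\rho_{j0}^*\Big\}>g>0. \tag{2.2}$$

*There is $a>0$ such that, for all large $n$,*

$$P\Big(\min_{j\in\mathcal M_*}\widehat\rho_j^*-\max_{j\notin\mathcal M_*}\widehat\rho_j^*\ge g/4\Big)\ge1-6pe^{-an}-8s_ne^{-a/h}.$$

*If $y$ and all $x_j$ are sub-Gaussian, the last term can be omitted.*

The full range $p=o(e^{an})$ therefore holds at the level of second moments. When $h\asymp n^{-\gamma}$, the last term vanishes for any $s_n$ polynomial in $n$. Theorem 4 shows that some restriction on $s_n$ is necessary under heavy tails.

For vanishing signals, the admissible dimension depends on the tails through a function $\Psi$. Below, $q>2$ and $r>2$ are fixed.

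**(T1)** $E(|y|^q\mid u)\le M$, with no further condition on the predictors. Here $\Psi(\delta)=\delta^{q/(q-2)}$.

**(T2)** $E(|y|^q\mid u)\le M$ and $E(|x_j|^r\mid u)\le M$. Here $\Psi(\delta)=\delta^{q/(q-2)}\log(e/\delta)$.

**(T3)** For each $j$, one of $x_j$ and $y$ is sub-Gaussian, and the other has conditional absolute $r$th moment at most $M$. Here $\Psi(\delta)=\delta$.

**Theorem 2.** *(Sure Screening Property) Assume (C1)–(C4), one of (T1)–(T3), $h\to0$, and $h^{-1}=o\{n\Psi(\delta_n)\}$.*

*(i) If $\min_{j\in\mathcal M_*}\rho_{j0}^*\ge2\delta_n$, there is $c>0$ such that, for all large $n$,*

$$P(\mathcal M_*\subset\widehat{\mathcal M})\ge1-6s_n\exp(-c\ell_*/h),\qquad \ell_*=\min_{j\in\mathcal M_*}\ell_j\ge2\delta_n.$$

*If $y$ and all $x_j$ are sub-Gaussian, this probability is also at least $1-6s_n\exp(-cn\delta_n)$.*

*(ii) If $\log p=o\{n\Psi(\delta_n)\}$, then for each $\eta\in(0,1)$,*

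$$P\big\{\widehat\rho_j^*\le(1+\eta)\rho_{j0}^*+\eta\delta_n\ \text{ for all }j\big\}\to1. \tag{2.3}$$

*In particular, with probability tending to one,*

$$\widehat{\mathcal M}\subset\{j:\rho_{j0}^*>\delta_n/2\},\qquad |\widehat{\mathcal M}|\le2\delta_n^{-1}E\lambda_{\max}\{\mathrm{corr}(\mathbf x\mid u)\}. \tag{2.4}$$

*(iii) Under (T1) with $\delta_n\to0$, both occurrences of $o\{n\Psi(\delta_n)\}$ may be replaced by $O\{n\Psi(\delta_n)\}$.*

The dependence among the predictors is arbitrary. If the inactive utilities are at most $\delta_n/2$ and $\log(2s_n)=o(\ell_*/h)$, parts (i) and (ii) together give $P(\widehat{\mathcal M}=\mathcal M_*)\to1$.

Both theorems follow from a pair of finite sample inequalities. For $A\in(0,\infty]$, put

$$v=yI(|y|\le A),\quad z=y-v,\quad \tau=\sup_uE(z^2\mid u),\quad T_n=\frac1n\sum_k\min(1,\widehat E_kz^2).$$

This splitting is used only in the analysis. The variable $T_n$ does not depend on $j$, and $ET_n\le\tau$.

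**Proposition 1.** *Assume (C1)–(C3) and $1/n\le h\le1$. Let $\theta\in(0,1]$ and $V$ satisfy*

$$\sup_uE\{(1+x_j^2)\exp(\theta v^2)\mid u\}\le V. \tag{2.5}$$

*For each $\eta\in(0,1)$ there is $C=C(\eta,M,\phi,V)$ such that, for every $t>0$, each of the following holds with probability at least $1-6e^{-t}$:*

$$\widehat\rho_j^*\le(1+\eta)\rho_{j0}^*+C\Big\{b_j^2+\tau+T_n+\frac{h^{-1}+t}{n\theta}\Big\}, \tag{2.6}$$

$$\widehat\rho_j^*\ge(1-\eta)\rho_{j0}^*-C\Big\{b_j^2+\tau+\frac1{nh\theta}+\frac tn+ht\|\rho_j\|_\infty^2\Big\}. \tag{2.7}$$

## 3. Examples and Extensions

### 3.1. Polynomial rates

Let $h\asymp n^{-\gamma}$ and $\delta_n\asymp n^{-\kappa}$, with $\kappa>0$. Suppose that the first and second conditional moments of $(x_j,y)$ have two uniformly bounded derivatives, as in LLW, and that $f\ge1/M$. By Lemma 5, (C4) holds for $\kappa<4\gamma$, and $\ell_*\ge cn^{-\kappa/5}$.

In the table, a miss exponent $m_n$ means that a given active predictor is missed with probability $O(e^{-cm_n})$.

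| Tails | Range of $(\gamma,\kappa)$ | Miss exponent | $\log p$ |
|---|---|---|---|
| All sub-Gaussian (LLW) | $\kappa<\gamma<1/3$ | $n^{\gamma-\kappa}$ | $o(n^{\gamma-\kappa})$ |
| All sub-Gaussian (Theorem 2) | $\kappa/4<\gamma<1-\kappa$ | $n^{1-\kappa}$ | $o(n^{1-\kappa})$ |
| (T3) | $\kappa/4<\gamma<1-\kappa$ | $n^{\gamma-\kappa/5}$ | $o(n^{1-\kappa})$ |
| (T2) | $\kappa/4<\gamma<1-\frac{q\kappa}{q-2}$ | $n^{\gamma-\kappa/5}$ | $o(n^{1-q\kappa/(q-2)}\log n)$ |
| (T1) | $\kappa/4<\gamma<1-\frac{q\kappa}{q-2}$ | $n^{\gamma-\kappa/5}$ | $O(n^{1-q\kappa/(q-2)})$ |

At the customary $\gamma=1/5$, case (T3) extends the signal range from $\kappa<1/5$ to $\kappa<4/5$.

Without the lower bound on $f$, replace $\kappa/4$ by $\kappa/2$ and $n^{\gamma-\kappa/5}$ by $n^{\gamma-\kappa}$. Even then, (T1) with $q=4$ covers the whole range $\kappa<\gamma<1/3$ and allows a larger dimension than LLW.

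### 3.2. Two-sided concentration

Inequality (1.1) can be strengthened in its assumptions or in its conclusion.

**Theorem 3.** *Assume (C1)–(C3) and $1/n\le h\le1$. There is $C=C(M)$ such that, for every $j$ and $t>0$, each bound below holds with probability at least $1-6e^{-t}$.*

*(i) If $E(x_j^4+y^4\mid u)\le M$, then $|\widehat\rho_j^*-\rho_{j0}^*|\le C\{b_j+(nh)^{-1/2}+ht\}$.*

*(ii) If $x_j$ and $y$ are sub-Gaussian, then*

$$\big|(\widehat\rho_j^*)^{1/2}-(\rho_{j0}^*)^{1/2}\big|\le C\big\{b_j+\sqrt{(h^{-1}+t)/n}\big\}.$$

In the setting of (1.1), $b_j+(nh)^{-1/2}=o(n^{-\kappa})$. Its left side is therefore at most $6p\exp(-c'n^{\gamma-\kappa})$ under fourth moments alone, and at most $6p\exp(-c'n^{1-2\kappa})$ under sub-Gaussian tails.

### 3.3. Limits on the dimension

Call a sequence of models (2.1) *separated* if it satisfies (C1) and (C3) for some $M$ and $\phi$, has $s_n\le2$, and meets two further requirements:

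- $u$ is independent of $(\mathbf x,y)$;
- $\rho_{j0}^*\ge2\delta_n$ on $\mathcal M_*$, and $\rho_{j0}^*=0$ elsewhere.

Such models have $b_j=0$ and $\ell_*=1$. In the ranges of Theorem 2, CC-SIS therefore selects exactly $\mathcal M_*$ with probability tending to one.

**Theorem 4.** *Fix $q,r>2$. In (i) and (ii), let $\delta_n\to0$, $p\to\infty$ and $\log p/\{n\Psi(\delta_n)\}\to\infty$.*

*(i) In each of cases (T1) and (T3), every selection rule $\widetilde{\mathcal M}$ has*

$$P(\mathcal M_*\subset\widetilde{\mathcal M},\ |\widetilde{\mathcal M}|\le\sqrt p)\to0$$

*along some separated sequence satisfying that tail condition. For (T3), $(\mathbf x,y)$ may be taken Gaussian.*

*(ii) In case (T2), let $h\to0$ and $h^{-1}=O(n\delta_n^{q/(q-2)})$. Along some separated sequence satisfying (T2), with probability tending to one, CC-SIS ranks more than $\sqrt p$ inactive predictors above the active one.*

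*(iii) Let $h\to0$, $nh\to\infty$ and $h\log s_n/\log n\to\infty$. There are models with $p=s_n+1$, satisfying (T3) and the hypotheses of Theorem 1, for which the following holds with probability tending to one: the inactive predictor outranks an active one, and $\max_j|\widehat\rho_j^*-\rho_{j0}^*|>1/3$.*

Under (T1), the condition $\log p=O(n\delta_n^{q/(q-2)})$ is thus both sufficient for CC-SIS and necessary for any procedure. Under (T3), the order $n\delta_n$ is optimal over all procedures. Under (T2), the order is exact for CC-SIS, including the logarithm, but we do not claim that other procedures cannot do better.

As in LLW, signal strength refers to the utilities and not to the sizes of the coefficients. The constructions for (T1) and for part (iii) use small nonzero coefficients.

## 4. Summary

CC-SIS retains ranking consistency and sure screening in exponential dimension when the predictors have only uniformly integrable squares. Its dimension range is optimal over all procedures in cases (T1) and (T3), and has been determined for the procedure itself in case (T2). The results concern compactly supported kernels and nonrandom bandwidths. We have not optimized constants or shown that the bandwidth conditions are necessary.

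## Appendices

### Appendix A: Some Technical Lemmas

Assume (C1)–(C3) and $1/n\le h\le1$. Write $P_U$ and $E_U$ for probability and expectation given $u_1,\dots,u_n$; the observations are independent under $P_U$. Put $\|a\|_n^2=n^{-1}\sum_ka_k^2$. In this appendix, $C$ and $O(\cdot)$ involve only $M$.

Divide $[0,1]$ into $L=\lceil M/h\rceil\le2M/h$ equal cells. Each has length at most $h/M$ and probability at most $h$. Let $N_k$ be the number of design points in the cell of $u_k$. By (C2),

$$w_{ki}\le M^2/N_k,\qquad \sum_kN_k^{-1}\le L. \tag{A.1}$$

Also $w_{ki}=0$ unless $|u_i-u_k|\le h$. At such distances the cell indices differ by at most $D_0=\lceil2M\rceil+1$. Set $D=2D_0+1$.

**Lemma 1.** *Let $(X_i,Y_i)$ be independent pairs with $E\{X_i^2\exp(\theta Y_i^2)\}\le V$, where $\theta,V>0$. Let $0\le w_i\le w$, $\sum w_i=1$, and $S=\sum w_i(X_iY_i-EX_iY_i)$. Then*

$$E\exp\Big\{\frac{\theta S^2}{2w(3V+\sum w_iX_i^2)}\Big\}\le2.$$

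*Proof.* For one pair, put $G(\lambda)=\exp\{\lambda XY-\lambda^2X^2/(4\theta)\}$ and $W=Y-\lambda X/(2\theta)$. Then $G=\exp(\theta Y^2-\theta W^2)$, and

$$G''(\lambda)=X^2\Big(W^2-\frac1{2\theta}\Big)G\le X^2e^{\theta Y^2}W^2e^{-\theta W^2}\le\frac{X^2e^{\theta Y^2}}{2\theta}.$$

Taylor's formula gives $EG(\lambda)\le\exp\{\lambda EXY+\lambda^2V/(4\theta)\}$ for every real $\lambda$. Apply this at $\lambda w_i$ and multiply over $i$. With $H=w(V+\sum w_iX_i^2)/(2\theta)$, we obtain $E\exp(\lambda S-\lambda^2H/2)\le1$.

Let $H_0=wV/\theta$, so that $EH\le H_0$. Integrating $\lambda$ against $N(0,1/H_0)$ yields

$$E\Big[(1+H/H_0)^{-1/2}\exp\Big\{\frac{S^2}{2(H+H_0)}\Big\}\Big]\le1.$$

By the Cauchy–Schwarz and Jensen inequalities,

$$E\exp\Big\{\frac{S^2}{4(H+H_0)}\Big\}\le\{E(1+H/H_0)^{1/2}\}^{1/2}\le2^{1/4}.$$

The exponent on the left is the one in the statement. □

**Lemma 2.** *Let $g_k\ge0$ depend only on the design and on the observations with $|u_i-u_k|\le h$.*

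*(a) If $\lambda>0$ and $E_U\exp(\lambda N_kg_k)\le2$ for all $k$, then $P\{\sum_kg_k>(L+Dt)/\lambda\}\le e^{-t}$.*

*(b) If $g_k\le G$ for a constant $G$, then with probability at least $1-2e^{-t}$,*

$$\frac1n\sum_kg_k\le\frac2n\sum_kE_Ug_k+CG\Big(ht+\frac1{nh}\Big).$$

*Proof.* Let $S_l$ be the sum of the $g_k$ in cell $l$. Under $P_U$, the $S_l$ with indices in one residue class modulo $D$ are independent. Hölder's inequality over the classes gives

$$E_U\exp\Big(\frac\lambda D\sum_lS_l\Big)\le\prod_l(E_Ue^{\lambda S_l})^{1/D}. \tag{A.2}$$

In (a), $S_l$ is the average of $N_kg_k$ over its cell, so $E_Ue^{\lambda S_l}\le2$ by Jensen's inequality. Markov's inequality proves (a).

For (b), put $N=\lceil2nh\rceil$. In every cell with more than $N$ points, discard all but the first $N$ terms $g_k$. The number discarded is $\max_J(n_J-N|J|)$, where $J$ ranges over sets of cells and $n_J$ counts their design points. Since

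$$Ee^{n_J}\le\exp\{(e-1)nh|J|\}\le e^{N|J|},$$

a union bound over the $2^L$ sets shows that at most $L+t$ terms are discarded, with probability at least $1-e^{-t}$.

For the retained terms take $\lambda=1/(NG)$. As $e^s\le1+2s$ on $[0,1]$, we have $E_Ue^{\lambda S_l}\le\exp(2\lambda E_US_l)$. By (A.2), their sum is at most $2\sum_kE_Ug_k+DNGt$ with probability at least $1-e^{-t}$. Add $G(L+t)$ and use $nh\ge1$. □

For the next two lemmas, fix $j$ and write $x=x_j$. Let $\bar E_k=E_U\widehat E_k$, which is expectation under a mixture of the conditional laws. Put $\varrho_k=\rho_j(u_k)$ and $\widehat\varrho_k=\widehat\rho_j(u_k)$, and let $\bar\varrho_k$ be the correlation under $\bar E_k$.

Denote the standard deviations and covariance under $\bar E_k$ by $\bar s_x,\bar s_y,\bar c$, and those under $\widehat E_k$ by $\widehat s_x,\widehat s_y,\widehat c$. By (C3), $\bar s_x^2$ and $\bar s_y^2$ lie in $[1/M,M]$.

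**Lemma 3.** *With probability at least $1-4e^{-t}$,*

$$\|\bar\varrho-\varrho\|_n\le C(b_j+\sqrt{t/n}),\qquad \big|\|\varrho\|_n-(\rho_{j0}^*)^{1/2}\big|\le3\sqrt{t/n}.$$

*Proof.* Fix $k$ and let $\omega=\omega_j(u_k)$. Let $\sigma_i,\sigma_i'$ be the conditional standard deviations of $x,y$ at $u_i$, with weighted averages $\sigma,\sigma'$. Under the weights $w_{ki}$, all variances and covariances of the conditional means and standard deviations are at most $\omega^2$ in absolute value. Hence

$$\bar s_x^2=\sigma^2+O(\omega^2),\qquad \bar s_y^2=\sigma'^2+O(\omega^2),\qquad \bar c=\sum_iw_{ki}\sigma_i\sigma_i'\varrho_i+O(\omega^2).$$

Likewise $W=\sum_iw_{ki}\sigma_i\sigma_i'$ equals $\sigma\sigma'+O(\omega^2)$, and $W\ge1/M$. Thus $\bar s_x\bar s_y=W+O(\omega^2)$, and $\bar\varrho_k$ is within $O(\omega^2)$ of a convex combination of the $\varrho_i$ in the window. Consequently

$$|\bar\varrho_k-\varrho_k|\le\mathrm{osc}\,\rho_j(u_k)+C\omega_j^2(u_k).$$

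Now let $0\le g\le G$, $m=Eg(u)$ and $\widehat m=n^{-1}\sum g(u_k)$. Bernstein's inequality gives $|\widehat m-m|\le\sqrt{2Gmt/n}+Gt/n$ with probability at least $1-2e^{-t}$. Considering $m\ge Gt/n$ and $m<Gt/n$ separately yields $|\sqrt{\widehat m}-\sqrt m|\le3\sqrt{Gt/n}$. Apply this to the bounded functions $(\mathrm{osc}\,\rho_j+\omega_j^2)^2$ and $\rho_j^2$. □

For $\epsilon\in(0,1)$, choose $B\ge1$ with $\phi(B)\le\epsilon^3/2$. At the point $u_k$, write $\Delta=\widehat E_k-\bar E_k$ and $R=(1+\widehat E_kx^2)^{1/2}$, and define

$$Z_k=\frac{|\Delta(xv)|+|\Delta x|}{R}+|\Delta v|+|\Delta(x^2\wedge B^2)|+|\Delta(y^2\wedge B^2)|,$$

$$d_k=\min\{1,\ Z_k+(\widehat E_kz^2)^{1/2}+\tau^{1/2}\}.$$

Let $F_k$ be the event that $\widehat E_k\{x^2I(|x|>B)+y^2I(|y|>B)\}\le\epsilon$. Markov's inequality gives $P_U(F_k^c)\le\epsilon^2$.

**Lemma 4.** *(a) Under (2.5), $E_U\exp(c\theta N_kZ_k^2)\le2$ for some $c=c(M,V,B)>0$.*

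*(b) There are $C_0\ge1$ and $\epsilon_0\in(0,1/(3C_0))$, depending only on $M$, such that for $\epsilon\le\epsilon_0$,*

$$|\widehat\varrho_k|\le(1+C_0\epsilon)|\bar\varrho_k|+C_0d_k/\epsilon\qquad\text{always}, \tag{A.3}$$

$$|\widehat\varrho_k|\ge(1-C_0\epsilon)|\bar\varrho_k|-C_0d_k/\epsilon\qquad\text{on }F_k. \tag{A.4}$$

*Proof.* (a) Apply Lemma 1 under $P_U$, with $w=M^2/N_k$, to the following pairs:

- $(x,v)$ and $(1,v)$, with parameters $(\theta,V)$;
- $(x,1)$, with parameters $(1,eM)$;
- $(1,x^2\wedge B^2)$ and $(1,y^2\wedge B^2)$, with parameters $(B^{-4},e)$.

Since $\theta\le1$, each of the five terms $Z$ of $Z_k$ satisfies $E_U\exp(c'\theta N_kZ^2)\le2$. Convexity gives the claim with $c=c'/25$.

(b) Both inequalities are trivial if $d_k>\epsilon$, so suppose $d=d_k\le\epsilon$. From $y=v+z$ and the Cauchy–Schwarz inequality,

$$|\Delta x|\le Rd,\qquad|\Delta y|\le d,\qquad|\Delta(xy)|\le\sqrt M\,Rd.$$

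As $\widehat c-\bar c=\Delta(xy)-(\widehat E_kx)\Delta y-(\Delta x)\bar E_ky$, it follows that $|\widehat c-\bar c|\le3\sqrt MRd$.

Put $a=\Delta(x^2)$. Then $a\ge\Delta(x^2\wedge B^2)-\phi(B)\ge-2\epsilon$, and $R^2\le2M+a_+$. Moreover,

$$|\widehat s_x^2-\bar s_x^2-a|=|(\widehat E_kx)^2-(\bar E_kx)^2|\le2\sqrt M\,\epsilon R^2.$$

For small $\epsilon_0$, these imply $\widehat s_x^2\ge\bar s_x^2-C\epsilon+a_+/2$, and hence

$$\widehat s_x^2\ge(1-C\epsilon)\bar s_x^2,\qquad \widehat s_x\ge R/(2M).$$

On $F_k$ we also have $a\le2\epsilon$, so $\widehat s_x^2\le(1+C\epsilon)\bar s_x^2$.

The same argument applies to $y$, with $(1+\widehat E_ky^2)^{1/2}$ in place of $R$. In the identity

$$\widehat\varrho_k=\bar\varrho_k\frac{\bar s_x\bar s_y}{\widehat s_x\widehat s_y}+\frac{\widehat c-\bar c}{\widehat s_x\widehat s_y},$$

the last term is therefore $O(d)$. The factor multiplying $\bar\varrho_k$ is at most $1+C\epsilon$, and on $F_k$ it is at least $1-C\epsilon$. □

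**Lemma 5.** *(a) If $\rho_j$ and the conditional means and standard deviations of $x_j,y$ are $M$-Lipschitz, then $b_j^2\le Ch^2$. If they are $M$-Lipschitz between at most $M$ jump points, then $b_j^2\le Ch$.*

*(b) If they are $M$-Lipschitz, $|\rho_j''|\le M$ and $f\ge1/M$, then*

$$b_j^2\le C\{h^2(\rho_{j0}^*)^{1/2}+h^4\},\qquad \|\rho_j\|_\infty^2\le C(\rho_{j0}^*)^{4/5}.$$

*In particular, if this holds for every $j$, then $h^4=o(\delta_n)$ implies (C4).*

*Proof.* (a) Each oscillation is at most $Mh$, except within distance $h$ of a jump. That set has probability $O(h)$, and the oscillations are bounded there.

(b) The case $\rho_{j0}^*=0$ is immediate. Let $J\subset[0,1]$ be an interval of length $l$ containing $u$. The tangent to $\rho_j$ at $u$ is within $Ml^2$ of $\rho_j$ on $J$. Equivalence of norms on linear functions gives

$$\rho_j^2(u)+l^2\rho_j'(u)^2\le C\Big(l^{-1}\int_J\rho_j^2+l^4\Big).$$

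Since $\int_0^1\rho_j^2\le M\rho_{j0}^*$, the choice $l=(\rho_{j0}^*)^{1/5}$ proves the supremum bound.

Integrating over a partition into equal intervals of length $l\asymp(\rho_{j0}^*)^{1/4}$ gives $\int_0^1(\rho_j')^2\le C(\rho_{j0}^*)^{1/2}$. The bound on $b_j$ follows from $\mathrm{osc}\,\rho_j\le h|\rho_j'|+Mh^2$ and $\omega_j\le Mh$. For the last assertion, use $(\rho_{j0}^*)^{1/2}\le(\delta_n+\rho_{j0}^*)/(2\sqrt{\delta_n})$. □

### Appendix B: Proofs of the Main Results

Constants may now depend on the other fixed parameters, and we write $\delta=\delta_n$.

**Proof of Proposition 1.** Fix $\epsilon\le\epsilon_0$, to be chosen in terms of $\eta$ and $M$. In each step we intersect with the event of Lemma 3.

*Step 1. The upper bound.* Lemmas 4(a) and 2(a) give $\|Z\|_n^2\le C(h^{-1}+t)/(n\theta)$ with probability at least $1-e^{-t}$. Also $\|d\|_n^2\le3(\|Z\|_n^2+T_n+\tau)$. By (A.3) and Lemma 3,

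$$(\widehat\rho_j^*)^{1/2}=\|\widehat\varrho\|_n\le(1+C_0\epsilon)(\rho_{j0}^*)^{1/2}+C\Big\{b_j^2+\tau+T_n+\frac{h^{-1}+t}{n\theta}\Big\}^{1/2}.$$

Square this using $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$. Taking $\epsilon$ small proves (2.6).

*Step 2. The lower bound.* Let $g_k=(|\varrho_k|-|\widehat\varrho_k|)_+^2$, which is at most $\|\rho_j\|_\infty^2$. On $F_k$, (A.4) gives

$$g_k^{1/2}\le C_0\epsilon|\varrho_k|+|\bar\varrho_k-\varrho_k|+C_0d_k/\epsilon.$$

On $F_k^c$, use $g_k\le\varrho_k^2$. Lemma 4(a) implies $E_Ud_k^2\le C\{(\theta N_k)^{-1}+\tau\}$, so

$$E_Ug_k\le4C_0^2\epsilon^2\varrho_k^2+3(\bar\varrho_k-\varrho_k)^2+C\{(\theta N_k)^{-1}+\tau\}.$$

Let $Q$ be the expression in braces in (2.7). By Lemma 2(b), Lemma 3 and (A.1), with probability at least $1-6e^{-t}$,

$$\frac1n\sum_kg_k\le8C_0^2\epsilon^2\|\varrho\|_n^2+CQ.$$

Since $\|\varrho\|_n\le\|\widehat\varrho\|_n+(n^{-1}\sum g_k)^{1/2}$, we obtain

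$$(1-3C_0\epsilon)(\rho_{j0}^*)^{1/2}\le(\widehat\rho_j^*)^{1/2}+CQ^{1/2}.$$

Squaring as before proves (2.7). □

**Proof of Theorem 3.** We prove this next because Theorems 1 and 2 use it. Let $m_k$ be the largest of $|\Delta x|$, $|\Delta y|$, $|\Delta(x^2)|$, $|\Delta(y^2)|$ and $|\Delta(xy)|$, truncated at one.

The correlation is a Lipschitz function of these five moments in a neighborhood of their values under $\bar E_k$. The radius and the Lipschitz constant depend only on $M$. As correlations are bounded, $|\widehat\varrho_k-\bar\varrho_k|\le Cm_k$ in all cases.

(i) Fourth moments and (A.1) give $E_Um_k\le CN_k^{-1/2}$, and $n^{-1}\sum N_k^{-1/2}\le(L/n)^{1/2}$. By Lemma 2(b), with probability at least $1-2e^{-t}$,

$$\big|\widehat\rho_j^*-\|\bar\varrho\|_n^2\big|\le\frac Cn\sum_km_k\le C\{(nh)^{-1/2}+ht\}.$$

Now apply Lemma 3 and $\sqrt{t/n}\le ht+(nh)^{-1}$.

(ii) The five summands are sub-exponential with uniformly bounded norms. For such independent centered variables $\xi_i$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) states that

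$$P\Big(\big|\textstyle\sum w_i\xi_i\big|>s\Big)\le2\exp\Big\{-c\min\Big(\frac{s^2}{\sum w_i^2},\frac s{\max w_i}\Big)\Big\}.$$

Since $m_k\le1$, this gives $P_U(m_k>s)\le10\exp(-cN_ks^2)$ for all $s>0$. Integration yields $E_U\exp(c'N_km_k^2)\le2$ for some $c'>0$. By Lemma 2(a), $\|\widehat\varrho-\bar\varrho\|_n^2\le C(h^{-1}+t)/n$ with probability at least $1-e^{-t}$. Lemma 3 completes the proof. □

**Proof of Theorem 1.** For every finite $A\ge1$, condition (2.5) holds with $\theta=A^{-2}$ and $V=e(1+M)$. Take $\eta=g/8$. The constant in Proposition 1 then does not depend on $A$, and $\tau\le\phi(A)$.

Apply (2.6) with $t=an$ to every inactive predictor, and (2.7) with $t=a/h$ to every active predictor. By Lemma 2(b), with probability at least $1-2e^{-a/h}$,

$$T_n\le2\tau+C\{a+(nh)^{-1}\}.$$

On these events, each remainder in (2.6) and (2.7) is at most $C\{\phi(A)+aA^2\}+o(1)$. Choose $A$ large and then $a$ small, so that this is at most $g/4$ for large $n$.

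The empirical gap is then at least $g-2(g/8+g/4)=g/4$. The exceptional probabilities sum to at most $6pe^{-an}+8s_ne^{-a/h}$. For sub-Gaussian data, apply Theorem 3(ii) to all $j$ with $t=an$ instead. □

**Proof of Theorem 2.**

*Step 1. Choice of $A$ and $\theta$.* We claim that there is a constant $V$ with the following property. For every fixed $\epsilon\in(0,1)$ and all large $n$, some $(A,\theta)$ satisfies (2.5) for all $j$, together with

$$\tau\le\epsilon\delta,\qquad h^{-1}\le\epsilon n\theta\delta,\qquad\text{and, in part (ii),}\quad\log p\le\epsilon n\theta\delta. \tag{B.1}$$

Under (T1) or (T2), take $A=\{M/(\epsilon\delta)\}^{1/(q-2)}$. Then $\tau\le MA^{2-q}=\epsilon\delta$.

Under (T1), take $\theta=A^{-2}$ and $V=e(1+M)$. Then $\theta\delta$ is a constant multiple of $\Psi(\delta)$, which gives (B.1).

Under (T2), take $\theta=(1-2/r)A^{-2}\log(1+A^2)$. Concavity of the logarithm on $[1,1+A^2]$ gives $e^{\theta v^2}\le(1+y^2)^{1-2/r}$. By Hölder's inequality,

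$$E\{(1+x_j^2)e^{\theta v^2}\mid u\}\le\big[E\{(1+x_j^2)^{r/2}\mid u\}\big]^{2/r}(1+M)^{1-2/r},$$

which is bounded independently of $\epsilon$. Moreover $\theta\delta\ge c_\epsilon\Psi(\delta)$.

Under (T3), the statistic is symmetric in $x_j$ and $y$, so for each $j$ we may assume that $y$ is the sub-Gaussian variable. Take $A=\infty$ and $\theta=(1-2/r)/M$. Hölder's inequality again gives (2.5), and $\tau=T_n=0$.

For part (iii), use the same $A$ as under (T1), but take $\theta=\Theta/A^2$, where the constant $\Theta$ is large enough to ensure (B.1). Since $A\to\infty$, eventually $\theta\le1$. Splitting according to whether $y^2\le A^2/\Theta$ gives, for every $B$,

$$E\{(1+x_j^2)e^{\theta v^2}\mid u\}\le e(1+M)+e^{\Theta}\{(1+B^2)M\Theta A^{-2}+\phi(B)\}.$$

With $B=\sqrt A$, the second term tends to zero. Thus $V=e(1+M)+1$ suffices for large $n$. The remaining steps use only the claim, so they also prove (iii).

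*Step 2. Proof of (i).* Suppose $\rho_{j0}^*\ge2\delta$. Apply (2.7) with $\eta=1/10$ and $t=\epsilon\ell_j/h$. By (C4) and (B.1), each of its five remainder terms is at most $\epsilon\rho_{j0}^*$ for large $n$, uniformly in such $j$. Fix $\epsilon$ with $5C\epsilon\le1/10$. Then

$$P(\widehat\rho_j^*<0.8\,\rho_{j0}^*)\le6\exp(-\epsilon\ell_j/h). \tag{B.2}$$

A union bound over $\mathcal M_*$ proves the first assertion. In all cases $h^{-1}=o(n\delta)$. The sub-Gaussian assertion therefore follows from (C4) and Theorem 3(ii), with $t=cn\delta$ and $c$ small.

*Step 3. Proof of (ii).* Apply (2.6) with $\eta/2$ in place of $\eta$ and $t=\log p+h^{-1}$. Markov's inequality gives $P(T_n>\sqrt\epsilon\,\delta)\le\sqrt\epsilon$. Hence for large $n$, with probability at least $1-6e^{-1/h}-\sqrt\epsilon$,

$$\widehat\rho_j^*\le(1+\eta/2)\rho_{j0}^*+C\sqrt\epsilon\,(\delta+\rho_{j0}^*)\qquad\text{for all }j.$$

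The constant $C$ does not depend on $\epsilon$, and $\epsilon$ is arbitrary. This proves (2.3).

Taking $\eta=1/4$ gives the inclusion in (2.4). Finally, let $\mathbf a=(\rho_j(u))_{j\le p}$, and standardize $\mathbf x$ and $y$ conditionally on $u$. Then

$$\|\mathbf a\|^2=\mathrm{cov}(\mathbf a^T\mathbf x,y\mid u)\le\|\mathbf a\|\,\lambda_{\max}^{1/2}\{\mathrm{corr}(\mathbf x\mid u)\}.$$

Thus $\sum_j\rho_{j0}^*\le E\lambda_{\max}\{\mathrm{corr}(\mathbf x\mid u)\}$, which gives the size bound. □

**Proof of Theorem 4.** In every construction, $n$ is large, and $u$ is uniform and independent of the other variables. A *sign* is a uniform variable on $\{-1,1\}$.

*Step 1. Fano's argument and case (T3).* Let $P_0,P_2,\dots,P_p$ be laws of the sample such that $J$ is active under $P_J$ and $\max_J\mathrm{KL}(P_J,P_0)=o(\log p)$. Put $E_J=\{J\in\widetilde{\mathcal M},\,|\widetilde{\mathcal M}|\le\sqrt p\}$.

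Since $\sum_JP_0(E_J)\le\sqrt p$, some $J$ has $P_0(E_J)\le\sqrt p/(p-1)$. The data processing inequality gives

$$P_J(E_J)\le\frac{\mathrm{KL}(P_J,P_0)+\log2}{\log\{(p-1)/\sqrt p\}}\to0.$$

For (T3), take all $x_j$ and $\varepsilon$ independent standard normal. Set $y=\sqrt{3\delta}\,x_J+\varepsilon$ under $P_J$ and $y=\varepsilon$ under $P_0$. The models $P_J$ are separated, and $\mathrm{KL}(P_J,P_0)=3n\delta/2=o(\log p)$.

*Step 2. Case (T1).* For this step and the next, choose $\Lambda\to\infty$ so slowly that $\Lambda\le\log(1/\delta)$ and $\Lambda n\Psi(\delta)=o(\log p)$. Define

$$\pi=\Lambda\delta^{q/(q-2)},\qquad A=\pi^{-1/q},\qquad B=3\sqrt\delta/(\pi A).$$

Then $\pi\to0$, $A,B\to\infty$, $\log B=O\{\log(1/\delta)\}$, and

$$\pi A^q=1,\qquad\pi AB=3\sqrt\delta,\qquad\pi A^2\to0,\qquad\pi B^2=9\Lambda^{2/q-1}\to0. \tag{B.3}$$

Under $P_0$, let $\zeta\sim\mathrm{Bernoulli}(\pi)$, signs $\sigma_1,\dots,\sigma_p$, and $\varepsilon\sim N(0,1)$ be independent. Set

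$$x_1=\sigma_1(1-\zeta+A\zeta),\qquad x_j=\sigma_j(1-\zeta+B\zeta)\quad(j\ge2),\qquad y=x_1+\varepsilon.$$

Under $P_J$, replace $\sigma_J$ by $\sigma_1$ whenever $\zeta=1$, and set $y=x_1+\beta x_J+\varepsilon$ with $\beta=\min(1/B,1/n)$.

The $q$th moments of $x_1$ and $y$ are bounded. The other squared predictors are uniformly integrable over $n$, because $\pi B^2\to0$. Thus (C3) and (T1) hold.

Under $P_J$ we have $\mathcal M_*=\{1,J\}$, $\mathrm{var}(x_j)\to1$, $\mathrm{var}(y)\to2$ and $\mathrm{cov}(x_J,y)\ge3\sqrt\delta$. The utility of $x_1$ tends to $1/2$, and the inactive predictors are uncorrelated with $y$. The models are therefore separated. By the chain rule,

$$\mathrm{KL}(P_J,P_0)=n\{\pi\log2+\beta^2Ex_J^2/2\}=o(\log p).$$

Step 1 now completes the proof of (i).

*Step 3. Proof of (ii).* Let $x_1$ and $\sigma$ be signs, and let $\zeta\sim\mathrm{Bernoulli}(\pi)$. For $j\ge2$, let $x_j$ be symmetric, with $|x_j|=B$ with probability $B^{-r}$ and $|x_j|=1$ otherwise. Take all these variables independent, and set

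$$y=\sqrt{3\delta}\,x_1+\sigma(1-\zeta+A\zeta).$$

This sequence is separated and satisfies (T2). The utility of $x_1$ is $\{3+o(1)\}\delta$.

Consider the auxiliary predictor $\widetilde x=\zeta B\sigma+(1-\zeta)x_2$. By (B.3), it satisfies (C3) and has utility $\{9+o(1)\}\delta$. Apply (2.3) and (B.2) to the two predictors $(x_1,\widetilde x)$, in the setting of Theorem 2(iii). If $\widetilde\rho^{\,*}$ is the CC-SIS statistic of $\widetilde x$, we obtain

$$P(\widehat\rho_1^*<6\delta<\widetilde\rho^{\,*})\to1. \tag{B.4}$$

Let $\mathcal F$ be generated by $(u_i,x_{i1},\sigma_i,\zeta_i)_{i\le n}$, where $i$ indexes observations. Call $j\ge2$ a *match* if $x_{ij}=B\sigma_i$ whenever $\zeta_i=1$. Given $\mathcal F$, the columns are matches independently, each with probability $(2B^r)^{-\sum\zeta_i}$. Furthermore,

$$E\Big\{\sum_i\zeta_i\log(2B^r)\Big\}=O\{\Lambda n\Psi(\delta)\}=o(\log p).$$

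With probability tending to one, the match probability therefore exceeds $p^{-1/4}$, and there are more than $2\sqrt p$ matches.

Given $\mathcal F$ and the set of matches, each matched column has the law of $(\widetilde x_i)_{i\le n}$ given $\mathcal F$. By (B.4), the expected fraction of matches with $\widehat\rho_j^*\le6\delta$ tends to zero. Markov's inequality shows that at least half of the matches outrank $x_1$, with probability tending to one.

*Step 4. Proof of (iii).* Let $x_1,\sigma,\varepsilon$ be signs and $\zeta_j\sim\mathrm{Bernoulli}(n^{-r})$, all independent. Set

$$x_j=x_1+n\zeta_j\quad(2\le j\le s_n),\qquad x_p=x_1+\sigma,\qquad y=x_1+\frac1{s_nn^2}\sum_{j=2}^{s_n}x_j+\varepsilon.$$

Then $|y-x_1-\varepsilon|\le2/n$, so $|y|\le3$, and (C3) and (T3) hold. The active utilities tend uniformly to $1/2$, while $\rho_{p0}^*\to1/4$. By Theorem 3(ii), $\widehat\rho_p^*\to1/4$ in probability.

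Given the design, let $S$ contain one observation index from each nonempty cell. The events $\{i:\zeta_{ij}=1\}=S$ are conditionally independent over $j$, each with probability at least $n^{-rL}/2$. Since $L\log n=o(\log s_n)$, one of them occurs with probability tending to one.

For such a $j$, put $\alpha=\sum_{i\in S}w_{ki}$. By (C2) and (A.1), $1/(M^2n)\le\alpha\le DM^2/N_k$. If $N_k\ge2DM^2$ and $n$ is large, then at $u_k$,

$$\widehat s_x\ge n\sqrt{\alpha(1-\alpha)}-1\ge n\sqrt\alpha/2,\qquad|\widehat c|\le6n\alpha+3.$$

Hence $\widehat\rho_j^{\,2}(u_k)\le C/N_k$ whenever $\widehat s_y\ge1/2$. This bound is trivial for $N_k<2DM^2$.

Chebyshev's inequality gives $P_U(\widehat s_y<1/2)\le C/N_k$. By (A.1),

$$\widehat\rho_j^*\le CL/n+n^{-1}\#\{k:\widehat s_y<1/2\text{ at }u_k\}\to0$$

in probability. Both assertions of (iii) follow. □
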